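# Polynomial-Time Sampling and Likelihood Evaluation for Mallows Models with Random Pairwise-Preference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Boutilier (2014) model incomplete preferences by drawing a ranking from a Mallows mixture and revealing each pairwise comparison independently with probability $\alpha$. They show that exact likelihood evaluation is #P-hard, and they prove their efficient posterior sampler exact for partitioned preferences. We prove that, on data generated by their model, both posterior sampling and likelihood evaluation can be carried out with expected error $\varepsilon$ in time polynomial in $1/\varepsilon$, the number of alternatives and the number of components. A single polynomial bound covers every dispersion and every $\alpha$. The main step is a conductance bound for the adjacent-swap Metropolis chain, obtained by comparing the Mallows model locally with a logistic random utility model.

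**Keywords:** preference learning, Mallows models, pairwise comparisons, posterior sampling, average-case complexity

## 1. Introduction

Systems that reason about preferences rarely see complete rankings. More often they see scattered pairwise comparisons, from which they must predict the missing ones or decide to which type a user belongs. Under a Mallows model (Mallows, 1957), these tasks call for samples from the posterior $P_v$ given the evidence $v$, and for the probability $p(v)$ that a ranking agrees with $v$.

Lu and Boutilier (2014) initiated the study of both problems. Their sampler AMP is exact when $v$ is a partitioned preference (their Proposition 16), but its error bounds for other evidence can be exponentially loose (Corollary 20). Their Metropolis correction is proved ergodic, with no rate (Theorem 21), and exact evaluation of the likelihood is #P-hard (Theorem 22).

No efficient sampler can handle every input unless NP = RP. With $m$ alternatives and dispersion $1/(10\,m!)$, a posterior sample is usually a completion of $v$ closest to the reference ranking, and finding one is NP-hard (Brandenburg et al., 2013). This leaves open whether inference is tractable on the data that the model itself generates.

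We show that it is, for all parameter values. Given a $K$-component mixture and evidence $v$ drawn from it, our algorithm runs in time $K(m/\varepsilon)^{O(1)}$. It returns a ranking $r$ and a number $W$ with
$$\mathbb E_v\,\|\mathrm{Law}(r\mid v)-P_v\|_{\rm TV}\le\varepsilon,\qquad \mathbb E\,|W/p(v)-1|\le\varepsilon$$
(Theorem 14). The dispersions and the observation rate may depend on $m$ in any way. The evidence need not be partitioned, have small width, or agree with a reference ranking.

Section 2 gives background and reviews related work. Section 3 compares the Mallows model with a log-concave model. Section 4 uses this comparison to splice the top of one posterior sample onto the bottom of another. Section 5 derives the conductance bound, Section 6 presents the algorithms, and Section 7 discusses what remains open.

## 2. Preliminaries

We first recall the models, and then fix the conventions used in the proofs.

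### 2.1 Ordinal Preferences and Mallows Models

Number the $m\ge2$ alternatives so that the reference ranking is $\sigma=12\cdots m$. The Mallows model with dispersion $\phi\in(0,1]$ is $P(r)\propto\phi^{d(r,\sigma)}$, where $d$ is the Kendall-tau distance. Put $\lambda=-\ln\phi$ and $L=1/\lambda$.

For a consistent set $v$ of comparisons, let $\Omega(v)$ be its set of linear extensions, $p(v)=P(\Omega(v))$ and $P_v=P(\cdot\mid\Omega(v))$. Let $r_k$ be the alternative at rank $k$, and let $X_k=\{r_1,\dots,r_k\}$ be the $k$th *prefix set*. We use three standard consequences of counting inversions.

* **(M1)** A Mallows ranking results if $u=1,\dots,m$ in turn takes the $j$th free rank with probability proportional to $\phi^j$. The same holds if each rank in turn takes the $j$th smallest unplaced alternative. Both are variants of repeated insertion (Doignon et al., 2004).
* **(M2)** The restriction of a Mallows ranking to consecutively numbered alternatives is Mallows with the same $\phi$.
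* **(M3)** We have $\phi^{d(r,\sigma)}=\prod_k\phi^{|\{u\notin X_k:\,u<r_k\}|}$, and consistency with $v$ is a condition on each $X_k$ separately. Hence $(X_k)$ is a Markov chain under $P_v$, and for $k<k'$,
$$P_v(X_k=S,\ X_{k'}=T)=f(S)\,Z(S,T)\,g(T)$$
for some $f,g$. Here $Z(S,T)$ sums the product of factors $k+1,\dots,k'$ over the orders of $T\setminus S$ consistent with $v$, and is zero if $S\not\subseteq T$. Given $S$ and $T$, the order of $T\setminus S$ is independent of the rest and follows the Mallows posterior on $T\setminus S$.

The *Metropolis chain* for $P_v$ stays put with probability $1/2$. Otherwise it proposes the ranking $r'$ obtained by swapping a uniformly chosen adjacent pair. If $r'\in\Omega(v)$, it accepts with probability $\min(1,P(r')/P(r))$. The *flow* of a set $A$ is the probability that one stationary step goes from $A$ to its complement.

### 2.2 A Model for Incomplete Preferences

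We use the model of Lu and Boutilier (2014, Section 2.3). A ranking $r$ is drawn from a Mallows mixture. An independent graph $G$ contains each pair of alternatives independently with probability $\alpha$. The evidence $v$ is $G$ oriented according to $r$. The case $\alpha=1$ is trivial, so we take $\alpha<1$. Until Section 6.3 there is a single component.

### 2.3 Changes of Measure

Fix $s\ge\max(1,\ln m)$, and assume $\phi<1$ until the end of Section 5. Constants, including those in $O(\cdot)$, never depend on $m,s,\phi$ or $\alpha$.

**Definition 1** *Read each of the following inequalities as holding for every $c>0$, with some $C=C(c)$, whenever $L\ge Cs$.*

* *A random variable $X$ is* tame *under $\mu$ if $\mu(X>Cs)\le e^{-cs}$. It is tame* on *an event $E$ if $X\mathbf 1_E$ is tame.*
* *An event $E$ is* negligible *if $\mu(E)\le e^{-cs}$.*
* *We write $\mu\lhd\nu$ if $\mu(E)\le e^{Cs}\nu(E)+e^{-cs}$ for all events $E$.*

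For a law $\mu$ of some data and a hidden variable, let $\mu^{(2)}$ be the law of the data and two conditionally independent copies of the hidden variable. We call the copies *replicas*.

**Observation 2**

*(a) $\mu\lhd\nu$ if and only if $\ln(d\mu/d\nu)$ is tame under $\mu$. The relation is transitive, survives a common randomized map, and transfers tameness from $\nu$ to $\mu$.*

*(b) If $\mathbb Ee^{\gamma X}\le e^{O(s)}$ for a constant $\gamma>0$, then $X$ is tame. If $X$ is tame and $|X|\le e^{O(s)}$, then its conditional expectations are tame.*

*(c) If $\mu\lhd\nu$, then $\mu^{(2)}\lhd\nu^{(2)}$.*

**Proof** For the "only if" in (a), take $E=\{d\mu/d\nu>2e^{Cs}\}$. The rest of (a) is immediate, and (b) follows from Markov's inequality. In (c), the density is the product of the two one-replica densities divided by the density of the data. The latter is below $e^{-cs}$ with $\mu$-probability at most $e^{-cs}$. ■

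### 2.4 Related Work

Exact inference is efficient for partitioned preferences (Lebanon and Mao, 2008; Lu and Boutilier, 2014) and for evidence of bounded cover width (Kenig et al., 2018). The MCMC and importance sampling methods of Vitelli et al. (2018) and Ping et al. (2020) accept general evidence, without polynomial guarantees.

For $\phi=1$, the chain mixes rapidly for every $v$ (Karzanov and Khachiyan, 1991). Gheissari et al. (2025) prove rapid mixing for uniformly positive biases, which covers fixed $\phi$ when all comparisons agree with $\sigma$. Greaves and Zhu (2026) settle Fill's spectral gap conjecture for monotone biases. The positivity and monotonicity hypotheses both fail once a comparison contradicts $\sigma$. We know of no earlier polynomial guarantee for the model of Section 2.2 over its whole parameter range.

Several ingredients below are borrowed.

* The logistic model is a reparametrization of the limit found by Starr (2009). Logistic displacements also appear in Bufetov and Chen (2024) and Jasińska and Ráth (2024). What we need in addition is a bound on the likelihood ratio of whole rankings.
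* Swapping clusters between two samples follows Sheffield (2005), and Lemma 6 is a deformation argument in the spirit of Mermin and Wagner (1966).
* Conductance that ignores small sets is due to Lovász and Simonovits (1993). Huang et al. (2024) develop the related use of warm starts in annealing.
* Algorithm 1 combines the product estimator of Jerrum et al. (1986) with unbiased weighting as in Neal (2001).
* Section 6.2 adapts dynamic programming near a reference order (Braverman and Mossel, 2009) and the counting of cuts by integer partitions (Fomin and Pilipczuk, 2013).

## 3. A Logistic Approximation to the Mallows Model

We show that, on $O(sL)$ alternatives, the Mallows model and a log-concave model bound each other up to factors $e^{O(s)}$. Let $F(t)=1/(1+e^{-t})$, $\rho=F'$ and $U=-\ln\rho$. The hazard rate of $\rho$ is $F$, and
$$|U'|\le1,\qquad U''=2\rho,\qquad \tfrac14e^{-|t|}\le\rho(t)\le\min(\tfrac14,e^{-|t|}).$$

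**Definition 3** *Let $n\le m$ and $\beta=\lambda n=O(s)$. The* logistic model *$Q$ draws $n$ independent uniform* locations *$y_u\in[0,\beta]$, and then independent* scores *$x_u$ with densities $\rho(\cdot-y_u)$. Alternatives are numbered by increasing location and ranked by increasing score.*

### 3.1 Fluctuations of Logistic Scores

Partition $\mathbb R$ into cells $J_j=(j-1,j]$, $1\le j\le\lceil\beta\rceil$, with the first extended to $-\infty$ and the last to $+\infty$. For $x\in\mathbb R^n$ and $0\le u\le n$, define
$$H_x(u,t)=|\{u'>u:x_{u'}\le t\}|,\qquad h(u,t)=L\int_{\lambda u}^\beta F(t-z)\,dz=L\ln\frac{1+e^{t-\lambda u}}{1+e^{t-\beta}},$$
$$a_j(x)=\sup_{u,\ t\in J_j}|H_x(u,t)-h(u,t)|,\qquad \mathcal E(x)=\lambda\sum_ja_j(x)^2.$$

**Lemma 4** *If the $x_u$ are independent logistic variables, all centered at $\lambda u$ or all at $\lambda(u-1)$, then $\mathcal E(x)$ is tame.*

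**Proof** Let group $i$ consist of the at most $2L$ alternatives with $\lambda u\in J_i$, and write $k=|i-j|$. Let $D_{ij}$ be the supremum of $|\sum(\mathbf 1[x_u\le t]-\Pr(x_u\le t))|$ over $t\in J_j$ and over suffixes of group $i$. Comparing a monotone sum with its integral gives $a_j\le1+\sum_iD_{ij}$.

Let $M_{ij}$ count all of group $i$ if $k\le1$, its members with $x_u>j-1$ if $j\ge i+2$, and its members with $x_u\le j$ if $j\le i-2$. Each member is counted with probability $O(e^{-k})$, and $D_{ij}\le M_{ij}+CLe^{-k}$.

Complement the indicators if $j\ge i+2$, and symmetrize. Then apply Lévy's maximal inequality twice, first over suffixes and then over $t$. For $\gamma^2\le(1+k)/8$ this gives
$$\mathbb Ee^{\gamma D_{ij}}\le8\,\mathbb Ee^{2\gamma^2M_{ij}}\le8\exp(C\gamma^2Le^{-3k/4}).$$
Hence $\Xi_{ij}=\min(\lambda D_{ij}^2e^{3k/4},\,D_{ij}\sqrt{1+k})$ has a uniformly exponential tail. The sums $\sum_j(1+k)^{-3/2}\Xi_{ij}$ are independent over $i$, and by Jensen's inequality they have a bounded exponential moment. There are $O(s)$ of them, so their total is tame.

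Whichever term attains the minimum in $\Xi_{ij}$,
$$D_{ij}^2\le(1+k)^{-3/2}\,\Xi_{ij}\,\big(CLe^{-k/2}+(1+k)D_{ij}\big).$$
Put $Y_j=\sum_i(1+k)M_{ij}$. By Cauchy–Schwarz,
$$\Big(\sum_iD_{ij}\Big)^2\le(CL+Y_j)\sum_i(1+k)^{-3/2}\Xi_{ij}.$$
Finally $\mathbb Ee^{Y_j/2}\le e^{O(L)}$, so $\max_jY_j=O(L)$ outside a negligible event. Summing over $j$ proves the lemma. ■

### 3.2 Comparing the Two Models

Extend the Mallows model $P$ on $n$ alternatives by drawing sorted uniform locations $y$ independently of $r$.

**Theorem 5** *As laws of $(y,r)$, we have $P\lhd Q$ and $Q\lhd P$.*

**Proof** We use two elementary facts. First, suppose a density $f$ satisfies $|\ln f(z)-\ln\rho(z-y)|\le\Delta(z)\le1+|z-y|/10$. Then both $\chi^2$-divergences between $f$ and $\rho(\cdot-y)$ are at most
$$\int\rho(z-y)\Delta^2e^{3\Delta}\,dz\le C\int\Delta(z)^2e^{-0.7|z-y|}\,dz.\tag{1}$$

Second, suppose two laws are generated one coordinate at a time. Let $\Lambda$ be the log-likelihood ratio of the first to the second, and let $V$ be the sum of all conditional $\chi^2$-divergences in both directions. Successive conditioning gives
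$$\mathbb E_{\rm first}\,e^{\Lambda-V}\le1,\qquad\mathbb E_{\rm second}\,e^{-\Lambda-V}\le1.\tag{2}$$

*Step 1: scores for the Mallows model.* Under $Q_0$, let the $x_u$ be independent logistic variables centered at $\lambda u$. Under $P_0$, generate $x_n,\dots,x_1$ in this order, giving $x_u$ the hazard rate
$$F(t-\lambda u)\,\phi^{H_x(u,t)-h(u,t)}=\frac{e^t\,\phi^{u+H_x(u,t)}}{1+e^{t-\beta}}.$$
Suppose $k$ scores lie below $t$ and $u$ is the $j$th smallest remaining alternative. Then $u+H_x(u,t)=k+j$. By (M1), the ranking under $P_0$ is therefore Mallows, and it is independent of the sorted scores.

Let $e_u(t)=\lambda|H_x(u,t)-h(u,t)|$. If $\mathcal E(x)\le10^{-4}L$, then $e_u\le1/100$, and (1) applies with
$$\Delta(z)=e_u(z)+2\int_{-\infty}^ze_u(t)F(t-\lambda u)\,dt.$$
By Cauchy–Schwarz, the quantity $V$ for the pair $(P_0,Q_0)$ then satisfies
$$V\le C\sum_u\int e_u(t)^2e^{-|t-\lambda u|/2}\,dt\le C'\mathcal E(x).\tag{3}$$
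Lemma 4 and (2) now give $Q_0\lhd P_0$.

*Step 2: the reverse direction.* Define a law $P_1$ by sorting a sample $x^*\sim Q_0$ and assigning its values according to an independent Mallows ranking $r$. This operation preserves $P_0$, so $P_1\lhd P_0$. We claim that $\mathcal E$ is tame under $P_1$.

To construct $r$, take independent logistic $x_u^\circ$ centered at $\lambda(u-1)$. Put $\eta_u=h(u-1,x^\circ_u)$, and give $u$ the $\lceil\eta_u\rceil$th free rank. The identity $1-\phi^{h(u,t)}=(1-\phi^{n-u})F(t-\lambda u)$ shows that this is procedure (M1).

Fix $k$, and choose $t_k\in[-\infty,\infty]$ with $h(0,t_k)=k$. Let $H(u)$ count the free ranks among the first $k$ after $u$ placements. Then
$$H(u-1)-H(u)=\mathbf 1[\eta_u\le H(u-1)],$$
$$H_{x^\circ}(u-1,t_k)-H_{x^\circ}(u,t_k)=\mathbf 1[\eta_u\le h(u-1,t_k)].$$
The sequence $H(u)-h(u,t_k)$ starts at zero and has steps of size at most one. While it is positive, its increments are at most those of $H_{x^\circ}(u,t_k)-h(u,t_k)$. While it is negative, they are at least those. Hence $|H(u)-h(u,t_k)|\le1+2a_{j'}(x^\circ)$, where $J_{j'}$ is the cell of $t_k$.

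For $t\in J_j$, take $k=H_{x^*}(0,t)$, so that $H_x(u,t)=H(u)$. Since $0\le\partial_th(u,t)\le\partial_th(0,t)$, we have $|h(u,t_k)-h(u,t)|\le a_j(x^*)$. Also $h(0,\cdot)$ rises by at least $L/3$ across each bounded cell. So, outside a negligible event, $|j-j'|\le1$ for all $t$, and
$$a_j(x)\le1+a_j(x^*)+2\max_{|j'-j|\le1}a_{j'}(x^\circ).$$
The claim follows from Lemma 4.

By (3), $V$ is tame under $P_1$. So is $\ln(dP_0/dQ_0)-V$, by (2) and $P_1\lhd P_0$, and so is $\ln(dP_1/dP_0)$. Adding the three gives $P_1\lhd Q_0$. Thus the Mallows law and the law of the ranking under $Q_0$ are related by $\lhd$ in both directions.

*Step 3: random locations.* Let $R(t)=\lambda|\{u:y_u\le t\}|-\min(\max(t,0),\beta)$, and let $o_j$ be its oscillation on $[j-1,j]$. For a Poisson process of rate $L$ on $[0,\beta]$, the variables $L\min(o_j^2,o_j)$ are independent. By the maximal form of Bernstein's inequality, they have a bounded exponential moment. Conditioning on exactly $n$ points costs a factor $O(\sqrt n)$. Hence $L\sum_jo_j^2$ is tame. Outside a negligible event, all $o_j\le1/100$, and then each $[j-1,j]$ holds at most $2L$ locations.

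Let $\tilde R$ interpolate $R$ linearly between integers, and put $\psi(z)=z+\tilde R(z)$. Applying $\psi^{-1}$ to a sample from $Q_0$ preserves its ranking. It gives coordinate $u$ the density
$$\rho\big(z-y_u+\tilde R(z)-R(y_u)\big)\,\psi'(z).$$
Apply (1) with $\Delta(z)=4\sum o_j$, summed over the unit intervals that meet the segment from $y_u$ to $z$. The divergences from the densities $\rho(\cdot-y_u)$ total at most
$$C\sum_{u,j}o_j^2e^{-|j-y_u|/2}\le C'L\sum_jo_j^2.$$
This is tame, so (2), applied given $y$, completes the proof. ■

## 4. Splicing Posterior Samples

We now show that two posterior samples can exchange their lower parts at a cost $e^{O(s)}$ in probability. Let $\kappa$ be a large constant, chosen last, and put $w=\lceil\kappa sL\rceil$ and $\omega=\lambda w$.

Call a ranking *short* if it inverts no pair whose numbers differ by $w/100$ or more. Restrictions of short rankings to consecutive alternatives are short, and a short ranking displaces each alternative by less than $w/100$. By (M2), a pair at distance $d$ is inverted only if one of its members is displaced by at least $d/2$ in the restriction to the interval they span. By (M1) and symmetry, this has probability at most $2\phi^{d/2}$. So, for large $\kappa$,
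$$P(r\text{ is not short})\le m^2e^{-\omega/200}\le e^{-10s}.\tag{4}$$

Throughout this section there are $n=5w\le m$ alternatives, and $i\in\{1,2,3\}$ is fixed. Let $[a,b]$ be the middle third of $[i\omega,(i+1)\omega]$. Let the *core* $[a_1,b_1]$ be the middle third of $[a,b]$.

### 4.1 Replicas and Clusters

Consider replicas $x',x''$ of the scores under $Q$, given $(y,v)$. It is convenient here to leave the locations unsorted. The density of $Q^{(2)}$ is
$$\beta^{-n}\alpha^{|G|}(1-\alpha)^{\binom n2-|G|}\ \mathbf 1[x',x''\text{ orient }G\text{ alike}]\ \frac{\prod_u\rho(x'_u-y_u)\rho(x''_u-y_u)}{q(y,v)},\tag{5}$$
where $q(y,v)=Q(r\in\Omega(v)\mid y)$. Adding comparisons can only decrease $q$, and $\ln q$ is 1-Lipschitz in each $y_u$. We ignore ties, which have probability zero.

Let $I_u=[x_u^-,x_u^+]$ be the interval between $x'_u$ and $x''_u$. The *sign* of $u$ is that of $x''_u-x'_u$. A *link* is an edge of $G$ whose two intervals overlap, and a *cluster* is a connected component of the links.

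If $v$ contains $u\succ u'$, then $x^-_u<x^-_{u'}$ and $x^+_u<x^+_{u'}$. If this edge is a link, the two signs also agree. *Flipping* a cluster, that is, exchanging $x'$ and $x''$ on it, preserves $v$, all intervals and the density (5).

We need the following notation.

* $\mathcal C$ is the union of the clusters that have an interval containing $a$ or $b$.
* $\mathcal B$ records $y$, $v$ and all scores outside $(a,b)$ in each replica.
* $E_0$ is the event that every interval meeting $[a,b]$ lies in $[a-\omega/6,b+\omega/6]$. It is determined by $\mathcal B$.
* For a set $\mathcal S$ of alternatives,
$$N_{\mathcal S}(t)=\sum_{u\in\mathcal S}\mathbf 1[t\in I_u],\qquad D_{\mathcal S}(t)=\sum_{u\in\mathcal S}\mathbf 1[t\in I_u]\,U''(t-y_u).$$

For a constant $\theta\in(0,1/2]$, define the weight $\xi(t)=F(\theta(t-a_1))F(\theta(b_1-t))$. It satisfies $0<\xi\le1$ and $|\xi'|,|\xi''|\le\theta\xi$. It is at least $1/4$ on the core, and at least $\xi(a)=\xi(b)$ on $[a,b]$. Taking $\kappa$ large in terms of $\theta$ makes both $n\omega\xi(a)$ and $n\int_{\mathbb R\setminus[a,b]}\xi$ at most one.

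### 4.2 Bounding the Clusters

We aim to show that $N_{\mathcal C}$ is bounded on average over the core. The next two lemmas compare $N$ and $D$ in opposite directions.

**Lemma 6** $\ \mathbb E\big[\int\xi D_{\mathcal C}\mid\mathcal B\big]\le2\theta\,\mathbb E\big[\int\xi N_{\mathcal C}\mid\mathcal B\big]+O(1)$.

**Proof** Split $\mathcal C$ by sign into $\mathcal C^+$ and $\mathcal C^-$. By symmetry it suffices to treat $\mathcal C^+$. Condition on $\mathcal B$, on the set $\mathcal C^-$, and on both scores of each of its members.

For any other $u$, having no link to $\mathcal C^-$ confines both $x'_u$ and $x''_u$ to one interval $(l_u,h_u)$, whose ends we call *walls*. The replicas remain independent. In each, the coordinates lying in $(a,b)$ have density proportional to $\prod\rho(x_u-y_u)$ on a polytope cut out by $v$, the walls, $a$ and $b$.

Let $\hat x$ denote $x$ clipped to $[a,b]$. A cluster outside $\mathcal C$ either lies inside $(a,b)$, where it can be flipped, or has equal clipped scores in the two replicas. So, for $u\notin\mathcal C^-$ and bounded $g$,
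$$\mathbb E[g(\hat x''_u)-g(\hat x'_u)]=\mathbb E\big[\mathbf 1[u\in\mathcal C^+]\,(g(\hat x^+_u)-g(\hat x^-_u))\big].\tag{6}$$
In particular, $\hat x''_u$ stochastically dominates $\hat x'_u$. At walls inside $(a,b)$, their one-sided marginal densities therefore satisfy $f''_u(h_u)\ge f'_u(h_u)$ and $f''_u(l_u)\le f'_u(l_u)$, where the primes indicate the replica.

Put $\xi_0=\xi-\xi(a)$ and $g_u(t)=\xi_0(t)U'(t-y_u)-\xi'(t)$. The vector field $(\xi_0(x_u))_u$ has no flux through the faces $x_u=x_{u'}$, $x_u=a$ and $x_u=b$. In either replica, the divergence theorem gives
$$\mathbb E\sum_{u\notin\mathcal C^-:\ a<x_u<b}g_u(x_u)=\sum_u\big(\xi_0(l_u)f_u(l_u)-\xi_0(h_u)f_u(h_u)\big),$$
where only walls inside $(a,b)$ contribute. Subtract the two identities, and include the clipped coordinates, for which $|g_u|\le\xi(a)$. This yields
$$\mathbb E\sum_{u\notin\mathcal C^-}\big(g_u(\hat x''_u)-g_u(\hat x'_u)\big)\le2n\xi(a).$$
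Finally,
$$g_u'=\xi_0U''+\xi'U'-\xi''\ge\xi U''-2\theta\xi-\xi(a),$$
and (6) gives the claim. ■

The reverse inequality uses the randomness of $G$. A long interval forbids many edges, and this makes it unlikely even when we know that it belongs to $\mathcal C$.

**Lemma 7** *For each $c_0>0$ there are $C_0,\theta_0>0$ with the following property. If $\alpha L\ge c_0$, $\theta\le\theta_0$ and $\kappa$ is large enough, then $\int\xi N_{\mathcal C}-C_0\int\xi D_{\mathcal C}$ is tame on $E_0$.*

**Proof** Let $\mathcal C_a$ contain the alternatives reachable, from those with $a\in I_u$, by links whose overlaps meet $[a,b]$. Define $\mathcal C_b$ likewise. Both are subsets of $\mathcal C$, and $N_{\mathcal C}\le N_{\mathcal C_a}+N_{\mathcal C_b}$ on $[a,b]$. It therefore suffices to treat $\mathcal C_a$. Write $N=N_{\mathcal C_a}$.

*Step 1: an exploration.* Fix $\tau\in[0,1)$. The *levels* are $a$, $b$ and the points of $\tau+\mathbb Z$ between them. A *slab* is the closed interval between consecutive levels. A *piece* of $u$ is a nonempty intersection of $I_u$ with a slab.

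First reveal the alternatives with $a\in I_u$ and their signs, and call them *known*. Then sweep through the slabs from $a$ to $b$, back to $a$, and so on. In each slab, take the known alternatives that meet it, together with all those reachable from them by links whose overlaps meet it. Reveal their pieces in this slab, their signs and these links, and declare them known. Locations are never revealed. After finitely many sweeps, every piece of $\mathcal C_a$ has been revealed.

A newly found interval is followed at once in the direction of the current sweep, and in the other direction during the next sweep. Suppose an upward sweep enters a slab at level $t$. Let $\mathcal A$ be the set of known alternatives with an unrevealed piece in this slab. These *active* alternatives are determined by the history, contain $t$ in their intervals, and have no revealed piece above $t$. Moreover,
$$u\in\mathcal A,\quad u'\text{ linked to }u,\quad t\in I_{u'}\quad\Longrightarrow\quad u'\in\mathcal A.\tag{7}$$
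Indeed, in each slab adjoining $t$, the pieces of $u$ and $u'$ are revealed together. Downward steps are symmetric. Each $u\in\mathcal C_a$ is active exactly once at every level in $I_u\cap(a,b)$.

*Step 2: shrinking the active intervals.* For $u\in\mathcal A$, let $\ell_u=x_u^+-t$. Let $\mathcal F$ be the set of pairs $\{u,u'\}$ with $u\in\mathcal A$ and $I_{u'}\subset(t+\ell_u/2,\,t+\ell_u)$. We claim that
$$\mathbb E\big[64^{-|\mathcal A|}e^{\alpha|\mathcal F|}\mid\text{history}\big]\le1.\tag{8}$$
To see this, make the following change for each $u\in\mathcal A$, and then add any subset of $\mathcal F$ to $G$:
$$x_u^+\mapsto t+\ell_u/2,\qquad y_u\mapsto y_u-\tfrac12\max\big(0,\min(y_u,x_u^+)-t\big).$$

The old comparisons remain satisfied. The only one at risk is $u'\succ u$ with $u\in\mathcal A$ and $x^+_{u'}>t$. In that case (7) puts $u'$ in $\mathcal A$, with the same sign, and the map preserves their order.

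The pairs in $\mathcal F$ were nested intervals, so they were absent from $G$. They are now disjoint, so they are ordered alike in both replicas and create no links. No revealed piece changes and no new link appears. Hence the history is unchanged.

Given the history, the result determines the old scores and locations, then $\mathcal F$, and then the old graph. The operation is thus injective.

We now compare the densities (5). The sum $|x_u^--y_u|+|x_u^+-y_u|$ falls by exactly $\ell_u/2$, so the two $\rho$-factors of $u$ are together multiplied by at least $e^{\ell_u/2}/16$. The location moves by at most $\ell_u/2$, which multiplies $q$ by at most $e^{\ell_u/2}$. The Jacobian is at least $1/4$ per active alternative. The new edges cannot increase $q$, and summing over their choices gives a factor $(1-\alpha)^{-|\mathcal F|}\ge e^{\alpha|\mathcal F|}$. The image has conditional probability at most one, which proves (8).

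*Step 3: long intervals contribute little.* By Jensen's inequality, (8) remains true when the integrand is raised to the power $\xi(t)\le1$. Hence
$$\Sigma_\tau=\sum_{\rm steps}\xi(t)\big(\alpha|\mathcal F|-5|\mathcal A|\big)$$
satisfies $\mathbb Ee^{\Sigma_\tau}\le1$. By Jensen's inequality again, $\int_0^1\Sigma_\tau\,d\tau$ is tame.

Fix a large constant $\Gamma\ge800/c_0$, and let $\theta_0=1/(2\Gamma)$. Outside a negligible event, every subinterval of $[0,\beta]$ of length $\Gamma/2$ contains at least $L\Gamma/16$ of the intervals $I_u$. Indeed, its middle half contains a cell of the grid of mesh $\Gamma/8$. That cell has $L\Gamma/8$ locations in expectation. In each replica, the corresponding scores deviate from their locations by more than $\Gamma/8$ with probability at most $2e^{-\Gamma/8}$. Chernoff bounds for these three binomial counts, over all cells, give failure probability $O(\beta)e^{-\Omega(L)}$.

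Let $N^\sharp(t)$ count the $u\in\mathcal C_a$ with $[t-\Gamma,t+\Gamma]\subseteq I_u$. On $E_0$ these intervals lie in $[0,\beta]$. Each therefore contributes at least $c_0\Gamma/16\ge50$ to $\alpha|\mathcal F|$ when it is active at $t$. Averaging over $\tau$ shows that
$$50\int\xi N^\sharp-5\int\xi N$$
is tame on $E_0$.

The weight $\xi$ changes by a factor at most two over distance $\Gamma$. So intervals longer than $3\Gamma$ contribute at most $5\int\xi N^\sharp$ to $\int\xi N$. With $\mathcal S=\{u\in\mathcal C_a:|I_u|\le3\Gamma\}$, it follows that
$$\int\xi N-2\int\xi N_{\mathcal S}\quad\text{is tame on }E_0.\tag{9}$$

*Step 4: the other intervals have nearby locations.* Condition on $x',x''$ and $G$, which determine $\mathcal S$. Given also the other locations, $y_u$ has density proportional to $\rho(x^-_u-y_u)\rho(x^+_u-y_u)/q(y,v)$. For $u\in\mathcal S$, the numerator is within constant factors of $e^{-2|y_u-x_u^-|}$, while $\ln q$ is 1-Lipschitz. Also $x_u^-\in[1,\beta-1]$. So the event $O_u=\{|y_u-x_u^-|\le1\}$ has conditional probability at least some $c_1=c_1(\Gamma)>0$.

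Put $\gamma_u=(3\Gamma)^{-1}\int_{I_u}\xi\le1$. Successive conditioning gives
$$\mathbb E\exp\sum_{u\in\mathcal S}\gamma_u\big(c_1/2-\mathbf 1_{O_u}\big)\le1.$$
On $O_u$, we have $U''(t-y_u)\ge2\rho(3\Gamma+1)$ throughout $I_u$. Hence $\int\xi N_{\mathcal S}-C(\Gamma)\int\xi D_{\mathcal S}$ is tame. Together with (9), this proves the lemma. ■

**Proposition 8** *For a sufficiently large constant $\kappa$ and every $\alpha$, the variable $\mathbb E\big[\int_{a_1}^{b_1}N_{\mathcal C}\mid\mathcal B\big]$ is tame on $E_0$.*

**Proof** First suppose that $\alpha L\le c_0$, for a small absolute constant $c_0$. Let $R_u=\lceil|x'_u-y_u|+|x''_u-y_u|\rceil$. Given $y$ and the unoriented graph $G$, each replica has independent logistic errors. By Cauchy–Schwarz and Markov's inequality, prescribed values $R_u=k_u$ on any set of alternatives then have probability at most $\prod C_1e^{-k_u/4}$, for an absolute constant $C_1$.

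Let $\Sigma$ be the sum of $R_u$ over the clusters in $\mathcal C$ that meet the core. Each such cluster contributes at least $\omega/9$, and $\int_{a_1}^{b_1}N_{\mathcal C}\le\Sigma$. We bound $\mathbb Ee^{\Sigma/16}$ by summing over spanning forests of these clusters, with vertices marked by the values $k_u$.

A link between marks $k$ and $k'$ needs an edge of $G$ and two locations within distance $k+k'$. Choosing a child in a tree therefore contributes at most $2n\alpha(k+k')/\beta\le4c_0kk'$. Give a vertex of mark $k$ the weight $C_1e^{-k/8}$. The total weight $f_d(k)$ of trees of depth at most $d$, with a given root of mark $k$, satisfies
$$f_{d+1}(k)\le C_1e^{-k/8}\exp\Big(4c_0k\sum_{k'}k'f_d(k')\Big).$$
For small $c_0$, induction gives $f_d(k)\le C_1e^{-k/16}$. Each tree in our forests has a spare factor $e^{-\sum k_u/16}\le e^{-\omega/144}$. So, for large $\kappa$,
$$\mathbb Ee^{\Sigma/16}\le\exp\big(O(ne^{-\omega/144})\big)=O(1).$$
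Observation 2(b) finishes this case.

Now suppose that $\alpha L>c_0$. Take $\theta=\min(\theta_0,1/(4C_0))$, and then take $\kappa$ large. By Lemma 6,
$$\mathbb E\Big[\int\xi N_{\mathcal C}-C_0\int\xi D_{\mathcal C}\ \Big|\ \mathcal B\Big]\ge\tfrac12\,\mathbb E\Big[\int\xi N_{\mathcal C}\ \Big|\ \mathcal B\Big]-O(1).$$
The left side is tame on $E_0$, by Lemma 7 and Observation 2(b). Since $\xi\ge1/4$ on the core, the claim follows. ■

### 4.3 Exchanging Prefix Sets

We return to the Mallows model on $5w$ alternatives. For replicas $r',r''$ given $v$, let $S',S''$ be their prefix sets at rank $iw$, and let $T',T''$ be those at rank $(i+1)w$. Define
$$\chi=\frac{Z(S',T')\,Z(S'',T'')}{Z(S',T'')\,Z(S'',T')}\in(0,\infty].\tag{10}$$

**Proposition 9** *Under $P^{(2)}$, $\ln\chi$ is tame on the event that both replicas are short.*

**Proof** Let $\mu$ be the law of $(v,S',T',S'',T'')$. Let $\mu^\times$ be the law of $(v,S',T'',S'',T')$, restricted to short replicas. Exchanging $T'$ and $T''$ divides the $\mu$-probability of a tuple by $\chi$. It thus maps $\{\chi>e^{Cs}\}$ to an event of $\mu$-probability at most $e^{-Cs}$, so it suffices to show $\mu^\times\lhd\mu$. By Theorem 5 and Observation 2(c), we may show this for $Q^{(2)}$ instead.

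Outside a negligible event, the number of scores below $t$ in each replica is within $w/100$ of $Lt$ at each of the points $t=a-\omega/6,\ a,\ b,\ b+\omega/6$. This follows from Hoeffding's inequality. If both replicas are also short, then $E_0$ holds, because the two ranks of any alternative differ by less than $w/50$. In addition, the top $iw$ scores lie below $a-\omega/6$, and those after rank $(i+1)w$ lie above $b+\omega/6$.

Fix $c$, and let $t$ be uniform in the core. By Proposition 8 there is a constant $N_0$ such that $\mathbb E[N_{\mathcal C}(t)\mid\mathcal B]\le N_0/4$ on $E_0$, except with probability $e^{-cs}$. For such $\mathcal B$, perform three operations.

1. Resample $(t,x',x'')$ given $\mathcal B$, conditioned on $N_{\mathcal C}(t)\le N_0$ and on no score lying in $(t-1/n,t)$. These conditions fail with probabilities at most $1/4$ and $18/\omega\le1/4$. So the density grows by a factor at most two.

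2. For each $u\in\mathcal C$ with $t\in I_u$, replace $x_u^+$ by $t-1/n+(x_u^+-t)/(n\beta)$, which lies in $(t-1/n,t)$. This preserves $v$: if $u'\succ u$ and $x^+_{u'}>t$, then $u'$ is linked to $u$ and is moved too. Accounting for the choice of the moved set, the Jacobian and the change in (5), the density grows by a factor at most $\big((n+1)n\beta e^{\beta+1}\big)^{N_0}=e^{O(s)}$.

3. Flip every cluster that meets $[b,\infty)$. This preserves $Q^{(2)}$.

Operation 2 creates no links and leaves no interval of the old $\mathcal C$ containing $t$. So no flipped cluster meets $(-\infty,a]$. Overall, the scores below $a-\omega/6$ stay in their replicas, and those above $b+\omega/6$ are exchanged. The output thus has prefix sets $(S',T'',S'',T')$, and its law is at most $e^{O(s)}Q^{(2)}$. This proves $\mu^\times\lhd\mu$. ■

## 5. Conductance of Mallows Posteriors

We now consider all $m$ alternatives. We first treat a window of $O(w)$ ranks, and then join the windows using Proposition 9.

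### 5.1 A Single Window

Fix a window of ranks $(k,k']$ with $k'-k\le5w$. Its *frame* is $(v,X_k,X_{k'})$. The frame is *local* if $X_k$ contains every $u\le k-w$ and $X_{k'}$ contains no $u>k'+w$. It is *$(c,C)$-bad* if, conditionally on it, some set of orders of $X_{k'}\setminus X_k$ has probability in $[e^{-cs},1-e^{-cs}]$ and flow below $e^{-Cs}$. Only swaps within the window count toward this flow.

We use the isoperimetric inequality of Lovász and Simonovits (1993). Let $\mu$ be a log-concave measure on a convex body of diameter at most $D$. If the body is partitioned into $S_1,S_2,S_3$ with $\operatorname{dist}(S_1,S_2)\ge\eta$, then
$$\mu(S_3)\ge(\eta/D)\min(\mu(S_1),\mu(S_2)).$$

**Proposition 10** *For each $c\ge1$ there is $C$ such that, if $L\ge Cs$, the frame is both local and $(c,C)$-bad with probability at most $e^{-cs}$.*

**Proof** A local frame induces a frame of the restriction to the alternatives in $(k-w,k'+w]$, with the same contents of the window. By (M2), it suffices to bound the probability of a bad frame in this model, which has $n\le7w$ alternatives.

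Suppose that this probability exceeds $e^{-cs}$. Let $A$ consist of a witnessing set for each bad frame, and of the empty set for every other frame. Under $P$, two replicas given the frame lie in $A$ and $A^c$, respectively, with probability at least $e^{-2cs}/2$. By Theorem 5 and Observation 2(c),
$$\mathbb E_Q[\mu(A)\mu(A^c)]\ge\zeta:=e^{-C_1s}.$$
Here $C_1$ depends only on $c$, and $\mu$ is the law of the scores given $y$ and the frame. This conditioning imposes only order constraints, so $\mu$ is log-concave.

Intersect the support of $\mu$ with the box $|x_u-y_u|\le(C_1+3)s$, which has diameter $D=O(s\sqrt n)$. On average this removes mass at most $\zeta/2$.

Let $\partial A$ be the event that some allowed swap within the window changes membership in $A$. Let $S_3$ be the union of $\partial A$ and the event that two different pairs of scores each have a gap at most $2\eta$. The latter event has $Q$-probability at most $n^4\eta^2$. Moving a point outside $S_3$ by less than $\eta$ changes its ranking by at most one adjacent swap. So $A\setminus S_3$ and $A^c\setminus S_3$ are at distance at least $\eta$.

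Averaging the isoperimetric inequality gives $Q(S_3)\ge\eta\zeta/(4D)$. Choosing $\eta=\zeta/(8Dn^4)$ yields $Q(\partial A)\ge e^{-O(s)}$. By Theorem 5, also $P(\partial A)\ge e^{-O(s)}$.

Each allowed swap has probability at least $\phi/(2m)$. The average flow of $A$ is therefore at least $e^{-C_2s}$, where $C_2$ depends only on $c$. For $C>C_2$, this contradicts the choice of $A$. ■

### 5.2 The Full Ranking

**Theorem 11** *There is an absolute constant $C_*$ with the following property. Let $0<\delta<1/2$ and $L\ge C_*\ln(m/\delta)$, and let $\alpha$ be arbitrary. With probability at least $1-\delta$ over $v$, every set $A$ with $\delta\le P_v(A)\le1-\delta$ has flow at least $(\delta/m)^{C_*}$.*

**Proof** Let $s=\ln(m/\delta)+s_0$ for a large constant $s_0$, and let $j_*=\lfloor m/w\rfloor$. Take replicas $r',r''$ given $v$. For $2\le j\le j_*-3$, let $\chi_j$ be the ratio (10) at ranks $jw$ and $(j+1)w$.

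*Step 1: for some constant $C_2$, we have $\Pr(\chi_j>e^{C_2s})=O(e^{-10s})$.*

Let $B$ be the set of alternatives in $((j-2)w,(j+3)w]$. Let $\pi$ be the Mallows posterior on $B$, given only the comparisons within $B$. Write $Y_1,\dots,Y_4$ for the prefix sets of a ranking of $B$ at ranks $w,\dots,4w$. For two prefix sets, put
$$\iota(S,T)=\ln\frac{\pi(S,T)}{\pi(S)\pi(T)}.$$
For replicas from $\pi$, in the notation of Section 4.3,
$$\iota(S',T')=\ln\chi-\iota(S'',T'')+\iota(S',T'')+\iota(S'',T').$$
The exponential of each of the last three terms has mean at most one. By Proposition 9 and (4), each $\iota(Y_i,Y_{i+1})$ is thus at most $O(s)$, except with probability $O(e^{-10s})$. The same holds for $-\iota(Y_1,Y_4)$, by Markov's inequality.

It follows from the Markov property and (4) that, except with probability $O(e^{-10s})$,
$$\frac{\pi(Y_2,Y_3\mid Y_1,Y_4)}{\pi(Y_2,Y_3)}=e^{\iota(Y_1,Y_2)+\iota(Y_3,Y_4)-\iota(Y_1,Y_4)}\le e^{C_1s},\qquad\pi(\text{short}\mid Y_2,Y_3)\ge\tfrac12.\tag{11}$$
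Call a full ranking *regular* if it is short and its restriction to $B$ satisfies (11). By (M2), regularity fails with probability $O(e^{-10s})$.

For a short ranking, the frame of the window $((j-1)w,(j+2)w]$ is local. Given a local frame, we have $Y_i=X_{(j-2+i)w}\cap B$. By (M3), the law of $(Y_2,Y_3)$ is then $\pi(\cdot\mid Y_1,Y_4)$. Summing over local frames gives
$$P_v(\text{regular},\,Y_2=S,\,Y_3=T)\le2e^{C_1s}\,\pi(\text{short},\,Y_2=S,\,Y_3=T).$$
The weights $Z$ of these prefix sets are the same in the two models. Apply this bound to both replicas, and use Proposition 9 with $c=2C_1+10$. This proves Step 1.

*Step 2: a path between the replicas.*

When $\chi_j\le e^{C_2s}$, define a ranking $z_j$ as follows. Copy ranks up to $jw$ from $r'$ and ranks after $(j+1)w$ from $r''$. Then fill the gap from the conditional posterior. By (M3) and (10), the law of $(v,z_j)$ on this event is at most $e^{C_2s}$ times the law of $(v,r)$.

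Consider the sequence
$$r'',\ z_2,\ z_3,\ \dots,\ z_{j_*-3},\ r'.$$
Each consecutive pair agrees outside a fixed window of at most $4w$ ranks. If both replicas are short, the frames of these windows are local. When $m<5w$, we use instead the sequence $r'',r'$ and the single window $(0,m]$.

*Step 3: a set of small flow rarely separates the replicas.*

Put $c=C_2+10$, and let $C_3$ be given by Proposition 10. Suppose that sets $A_v$ have average flow at most $e^{-(C_3+c)s}$. For a given window, let $f$ be the more probable value of $\mathbf 1_{A_v}(r)$, given $v$ and the ranking outside the window.

By Markov's inequality, the conditional flow reaches $e^{-C_3s}$ with probability at most $e^{-cs}$. So Proposition 10 gives
$$P\big(\text{the frame is local and }\mathbf 1_{A_v}(r)\ne f\big)\le3e^{-cs}.$$
Consecutive rankings on the path share the value of $f$ for their window. Using Step 2 and a union bound over at most $m$ windows,
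$$\Pr\big(\mathbf 1_{A_v}(r')\ne\mathbf 1_{A_v}(r'')\big)=O(me^{-10s})<\delta^2.$$

If the theorem failed for a large $C_*$, we could let $A_v$ be a violating set when one exists and the empty set otherwise. These sets would meet the flow condition and would separate the replicas with probability at least $\delta\cdot2\delta(1-\delta)\ge\delta^2$. This is a contradiction.

The case $\phi=1$ follows by letting $\phi\to1$ in the statement for $\delta/2$, and enlarging $C_*$. ■

## 6. Sampling and Evaluating the Likelihood

We solve both problems with one kind of output. Call $(W,r)$, with $W\ge0$, a *weighted sample* if, for every input $v$ and every ranking $r_0$,
$$\mathbb E\big[W\,\mathbf 1[r=r_0]\big]\le P(r_0)\,\mathbf 1[r_0\in\Omega(v)].\tag{12}$$
Its *error* is $\mathbb E|W/p(v)-1|$, averaged also over $v$ drawn from the model. When $W=0$, the ranking may be any linear extension of $v$.

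For $0<\varepsilon<1$, set $\delta=(c_2\varepsilon/m^4)^8$, where $c_2$ is a small constant.

### 6.1 High Dispersion

Algorithm 1 adds the comparisons one at a time, in random order.

> **Algorithm 1** Sequential Conditioning
>
> **Input:** $v,\sigma,\phi$, run length $t_*$
>
> 1. Draw $r$ from the Mallows model, and set $W\leftarrow1$.
> 2. List $v$ in uniformly random order as $e_1,\dots,e_{|v|}$. Let $v_j=\{e_1,\dots,e_j\}$.
> 3. **for** $j=1,\dots,|v|$ **do**
>    * Generate $t_*$ consecutive states of the Metropolis chain for $P_{v_{j-1}}$, starting from $r$.
>    * Let $\hat p_j$ be the fraction satisfying $e_j$, and set $W\leftarrow W\hat p_j$. Stop if $W=0$.
>    * Let $r$ be the state at a uniformly chosen time at which $e_j$ was satisfied.
>
> **Output:** $(W,r)$

**Proposition 12** *Suppose $L\ge C_*\ln(m/\delta)$. Let $\Phi=(\delta/m)^{C_*}$ and $t_*=\lceil2/(\delta\Phi)^2\rceil$. Then Algorithm 1 returns a weighted sample with error at most $\varepsilon$.*

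**Proof** Let $p_j=p(v_j)/p(v_{j-1})$. If stage $j$ starts from $P_{v_{j-1}}$, then by stationarity its output satisfies
$$\mathbb E\big[\hat p_j\mathbf 1[r=r_0]\big]=p_jP_{v_j}(r_0).\tag{13}$$
By linearity and induction, (12) holds with equality for every input.

Given $|v|>j$, the graph of $v_j$ is uniform among graphs with $j$ edges and is independent of the true ranking. Its law is at most $m^2$ times the law with $\alpha=j/\binom m2$. So all the chains used satisfy the conclusion of Theorem 11, except with probability $m^4\delta$.

Also, $p_j$ is the conditional probability of the observed outcome of a binary comparison. Hence all $p_j\ge\delta^{1/4}$, except with probability $m^2\delta^{1/4}$. Fix an input and an order with both properties.

Consider stage $j$ started in stationarity. Let $\mathsf M$ be its transition operator, let $f$ be the indicator of $e_j$, and put $g=t_*^{-1}\sum_{0\le t<t_*}\mathsf M^tf$. Then $0\le g\le1$ and $\langle g,(I-\mathsf M)g\rangle\le1/t_*$. So one step changes $g$ by at most $\sqrt{2/t_*}$ in expectation.

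The chain is lazy and reversible, so its autocovariances are nonnegative. For independent stationary $r',r''$, we obtain
$$\operatorname{Var}\hat p_j\le2\operatorname{Cov}(f,g)\le\mathbb E|g(r')-g(r'')|\le2\delta+\Phi^{-1}\sqrt{2/t_*}\le3\delta.$$
The third inequality integrates the flow bound over the level sets of $g$. Thus $\mathbb E|\hat p_j/p_j-1|\le2\delta^{1/4}$. By (13), the output of this stage is within $2\delta^{1/4}$ of $P_{v_j}$ in total variation.

These errors add, so every actual stage starts within $2m^2\delta^{1/4}$ of stationarity. By Markov's inequality and a union bound, all $|\hat p_j/p_j-1|\le\delta^{1/8}$, except with probability $O(m^4\delta^{1/8})$. Since $W/p(v)$ has mean one for every input,
$$\mathbb E|W/p(v)-1|=2\,\mathbb E\max\big(0,1-W/p(v)\big)=O(m^4\delta^{1/8})\le\varepsilon.\qquad■$$

### 6.2 Low Dispersion

In the remaining range, only polynomially many prefix sets matter.

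**Proposition 13** *If $L<C_*\ln(m/\delta)$, a weighted sample with error at most $\varepsilon$ can be computed in time $(m/\varepsilon)^{O(1)}$.*

**Proof** Let $\operatorname{inv}(S)$ count the pairs $u'<u$ with $u\in S$ and $u'\notin S$. Among sets of size $k$, the probability $P(X_k=S)$ is proportional to $\phi^{\operatorname{inv}(S)}$, with a normalizer at least one. The sets with $\operatorname{inv}(S)=z$ inject into the integer partitions of $z$, of which there are at most $e^{3\sqrt z}$.

Call $S$ *admissible* if
$$\operatorname{inv}(S)\le z_0:=36L^2+2L\ln\big(m(1+2L)/\varepsilon\big).$$
The probability that some prefix set is inadmissible is at most
$$m\sum_{z>z_0}e^{3\sqrt z-z/L}\le m\sum_{z>z_0}e^{-z/(2L)}\le\varepsilon.$$

Since $\sqrt{z_0}=O(\ln(m/\varepsilon))$, there are $(m/\varepsilon)^{O(1)}$ admissible sets. By (M3), dynamic programming computes the total probability $W$ of the rankings in $\Omega(v)$ whose prefix sets are all admissible. It also samples one of them in proportion to its probability. This gives (12).

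Finally, $1-W/p(v)$ is the posterior probability of an inadmissible prefix set. Its average over $v$ is the prior probability, which is at most $\varepsilon$. ■

### 6.3 Mallows Mixtures

We can now prove the main result. Time counts arithmetic operations and biased coin flips.

**Theorem 14** *There is a randomized algorithm with the following guarantee. Its input is a Mallows mixture with $K$ components on $m$ alternatives, an accuracy $\varepsilon\in(0,1)$, and evidence $v$. It runs in time $K(m/\varepsilon)^{O(1)}$ and returns a ranking $r\in\Omega(v)$ and a number $W$. Let $p(v)$ and $P_v$ refer to the mixture. If $v$ is generated from the mixture by revealing each comparison independently with probability $\alpha$, then*
$$\mathbb E_v\,\|\mathrm{Law}(r\mid v)-P_v\|_{\rm TV}\le\varepsilon\qquad\text{and}\qquad\mathbb E\,|W/p(v)-1|\le\varepsilon.$$
*This holds for all mixing proportions, reference rankings, dispersions in $(0,1]$ and $\alpha\in[0,1]$, with an absolute constant in the exponent.*

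**Proof** For each component $k$, obtain $(W_k,r^{(k)})$ from Proposition 12 or 13. With mixing proportions $\pi_k$, set $W=\sum_k\pi_kW_k$, and return $r^{(k)}$ with probability $\pi_kW_k/W$. Condition (12) holds for the mixture by linearity.

The error is
$$\sum_v\alpha^{|v|}(1-\alpha)^{\binom m2-|v|}\ \mathbb E\big[\,|W-p(v)|\ \big|\ v\,\big].$$
By the triangle inequality, this is at most the $\pi$-average of the components' errors, each computed under its own law of $v$. It is therefore at most $\varepsilon$.

For fixed $v$, let $\nu(r_0)=\mathbb E[W\mathbf 1[r=r_0]]/p(v)$ and $\varepsilon_v=\mathbb E|W/p(v)-1|$. The $\ell^1$-distance from $\nu$ to the law of $r$ is at most $\varepsilon_v$. By (12), $\nu\le P_v$, and the missing mass is also at most $\varepsilon_v$. Hence $\|\mathrm{Law}(r\mid v)-P_v\|_{\rm TV}\le\varepsilon_v$. Averaging over $v$ completes the proof. ■

For a profile of $N$ agents and $0<\eta<1$, apply the theorem to each agent with $\varepsilon=(\eta/(2N))^2$. By Markov's inequality, this evaluates the log-likelihood of Lu and Boutilier (2014, Equation 26) to within $\eta$, with probability at least $1-\eta$.

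## 7. Conclusion and Future Work

Posterior sampling and likelihood evaluation for Mallows mixtures are hard in the worst case. We have shown that both can be done to any accuracy in polynomial time on pairwise data generated by the model, at every dispersion and every observation rate.

Three limitations remain. First, the exponent we obtain is a large constant, and we make no claim about practical running times. Second, the guarantee concerns the parameters that generated the data. It does not cover the misspecified parameters met during EM, nor the convergence of EM. Third, the proof of Proposition 8 uses the independence of the edges of the comparison graph. Extending it to fixed or adaptively chosen graphs would bring preference elicitation within the scope of these methods.
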